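# High-Dimensional CDF Estimation Using Orthant Queries, and Learning DNF in Time $2^{\tilde O(d^{1/4})}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the joint CDF of a sequence of points in $[n]^d$ that are never observed directly. For each point the algorithm names a vector of thresholds and learns one bit: whether every coordinate is at most its threshold. The sequence may be chosen by an adaptive adversary. The sample complexity is known for $d=1$. For general $d$ the known bound is exponential in $d$, even for independent and identically distributed samples.

We show that $\exp(d^{1/4}\,\mathrm{polylog}(d/\varepsilon))\cdot\log n$ samples suffice for uniform error $\varepsilon$. The main step is a covering theorem. For every distribution there are quasi-polynomially many sets such that the complement of any orthant is approximately a union of some of them, with no point covered more than $\tilde O(\sqrt d)$ times. These sets can be computed from samples. As a result, conjunctions can be learned agnostically, and polynomial-size DNF formulas can be PAC learned, in time $2^{\tilde O(d^{1/4})}$ under every distribution. The previous bound for both problems was $2^{\tilde O(d^{1/3})}$, which for DNF formulas dates from 2001.

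## 1 Introduction

The joint CDF is the standard description of how the attributes in a data set vary together. Consider an intermediary who quotes a price to each of $d$ suppliers for a project that needs all of them. The project goes ahead exactly when every supplier's cost is at most the quoted price, so the success rate of a price vector is a value of the joint CDF of the costs. Three things make this function hard to learn.

1. Each trial reveals one bit. After a failure, the intermediary may not know who refused.
2. Costs need not be independent draws from a fixed distribution. They may drift, or react to earlier quotes.
3. Even with two possible prices per supplier, the function has $2^d$ values.

Okoroafor et al. (2023) dealt with the first two difficulties for scalar data. They proved that $O(\log n/\varepsilon^3)$ samples suffice, which is optimal for $n\ge1/\varepsilon$, and they proposed multivariate estimation as a next step. Castiglioni et al. (2026) obtained the bound $\varepsilon^{-3}(\log n)^{O(d)}$ for i.i.d. samples in dimension $d$. The question we address is: *how quickly must the sample complexity of CDF estimation grow with the dimension?*

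For $n=2$, polynomial approximation of the AND function gives a bound of $\exp(\tilde O(\sqrt d))$ at constant accuracy. We prove that
$$\exp\big(d^{1/4}\,\mathrm{polylog}(d/\varepsilon)\big)\cdot\log n$$
samples suffice for every $n$, against an adaptive adversary (Theorem 5.2). The dependence on $n$ is optimal. We do not determine the optimal dependence on $d$: the lower bound in Section 7 is only quasi-polynomial when $\varepsilon=1/d$.

### 1.1 Relation to learning conjunctions and DNF formulas

When $n=2$, orthants are monotone conjunctions. Gupta et al. (2011) showed that estimating all conjunctions by statistical queries is equivalent, up to polynomial factors, to learning them agnostically by such queries. The fastest distribution-free agnostic learners we know of take time $2^{\tilde O(d^{1/3})}$ (Diakonikolas et al., 2025; Chen et al., 2026). The same bound for PAC learning polynomial-size DNF formulas is due to Klivans and Servedio (2001).

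Our construction is algorithmic, and it improves both results. We learn conjunctions agnostically in time $\exp(d^{1/4}\mathrm{polylog}(d/\varepsilon))$, and $s$-term DNF formulas in time $\exp(d^{1/4}\mathrm{polylog}(ds/\varepsilon))$, from random examples under an arbitrary distribution (Theorem 6.1).

Razborov and Sherstov (2010) proved that any fixed feature space representing all polynomial-size DNF formulas as halfspaces has dimension $2^{\Omega(d^{1/3})}$. Our features avoid this bound because they depend on the distribution and may err with small probability.

### 1.2 Techniques

A point $x$ lies outside the orthant with corner $\theta$ when one of the $d$ events $\{x_i>\theta_i\}$ occurs. If at most $r$ of these events could occur together, a Chebyshev polynomial of degree about $\sqrt r$ in their number would approximate the orthant. We therefore replace the events by others that have nearly the same union and overlap only $\tilde O(\sqrt d)$ times. The new events must come from a small collection that does not depend on $\theta$.

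We assign cost $\sqrt{|U|}$ to a set $U$ of coordinates and construct the collection recursively. First, the coordinates of each point $x$ are covered by sets $V$ on which the conditional distribution is pseudorandom. This raises the total cost by a fixed power of a logarithm. Pseudorandomness then gives a dichotomy for every $\theta$. Either the conditional distribution lies almost entirely outside the orthant, or the coordinates of $V$ that still need checking fit into *containers* from a short list. The containers cost less than $V$ by any polylogarithmic factor we choose. Thus the total cost halves at each level, and a point meets only $\tilde O(\sqrt d)$ sets in all.

The resulting sets are not orthants, so the algorithm cannot query them. They do show that all orthants lie near a low-dimensional subspace. From this we obtain pointwise upper and lower bounds on every orthant that are linear combinations of a few fixed orthants. The method of Okoroafor et al. (2023), which combines approachability, multiplicative weights and importance weighting, then handles the adversary.

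### 1.3 Related work

Scalar estimation from threshold queries goes back to noisy binary search (Karp and Kleinberg, 2007). Meister and Nietert (2021) introduced the non-stochastic model. The multivariate i.i.d. bound of Castiglioni et al. (2026) has a better dependence on $\varepsilon$ than ours when $d$ is fixed.

Deciding membership in a Boolean orthant is the set disjointness problem, whose communication complexity under product distributions is $\tilde\Theta(\sqrt d)$ (Babai et al., 1986). Bottesch et al. (2015) give a bound of $\tilde O(d^{1/4})$ for quantum protocols with constant error, which suggested our exponent. We do not use their result. Our applications need inverse-polynomial error, ordered coordinates, and a construction computable from the distribution of $x$ alone.

Lemma 3.2 adapts the sifting and positivity arguments of Kelley and Meka (2023) and Kelley et al. (2024). Abboud et al. (2024) used these arguments to decompose dense graphs, with bounds that are vacuous when the middle layer has only polynomially many vertices, as it does here. Confining every unusual set to a few containers follows Balogh et al. (2015) and Saxton and Thomason (2015). What is new is the decomposition with cost $\sqrt{|U|}$ and the low-overlap cover it produces.

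The remaining tools are known. We use Chebyshev polynomials as in Linial and Nisan (1990), a determinant potential as in Abbasi-Yadkori et al. (2011), the sandwiching construction of Bazzi (2009) and Razborov (2009), and regression as in Kalai et al. (2008).

## 2 Orthant Query Model

Let $n\ge2$. For $x,\theta\in[n]^d$, write $x\le\theta$ if $x_i\le\theta_i$ for every $i$. The *orthant* with corner $\theta$ is the function $f_\theta(x)=\mathbf 1(x\le\theta)$. Round $t$ of the Orthant Query Model (OQM) proceeds as follows.

1. The adversary chooses $x_t\in[n]^d$, knowing everything that happened in earlier rounds.
2. The algorithm chooses $q_t\in[n]^d$, possibly at random.
3. The algorithm observes $y_t=f_{q_t}(x_t)$.

The empirical CDF is $F_t(\theta)=\frac1t\sum_{\tau\le t}f_\theta(x_\tau)$. An algorithm has *accuracy* $\varepsilon$ and *sample complexity* $T$ if, for every adversary and every $t\ge T$, its estimate $G_t$ satisfies $\|G_t-F_t\|_\infty\le\varepsilon$ with probability at least $3/4$.

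All error parameters lie in $(0,1/2]$. We write $\mathrm{polylog}(t)$ for a quantity at most $c_0\log^{c_0}(2t)$, with $c_0$ an absolute constant. Sets are identified with their indicator vectors, $\|\cdot\|$ is the Euclidean norm, and $w(y)=\sum_{i\in y}w_i$ for a vector $w$ and a set $y$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

## 3 Covering the Complement of an Orthant

In this section $k\ge2$ is a power of two, and
$$\lambda=\lceil\log_2(2dk)\rceil,\qquad r=10\lambda^{3/2}\sqrt d .$$

**Theorem 3.1.** *For every distribution $\nu$ on $[k]^d$ and every $\delta$, there is a collection $\mathcal C$ of at most $\exp(\mathrm{polylog}(dk/\delta))$ subsets of $[k]^d$ with the following property. Each $\theta\in[k]^d$ has a subcollection $\mathcal C_\theta$ such that $Z_\theta(x)=\#\{C\in\mathcal C_\theta:x\in C\}$ satisfies:*

1. *$Z_\theta(x)\ge1$ for every $x\not\le\theta$;*
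2. *$\nu(x\le\theta\text{ and }Z_\theta(x)\ge1)\le\delta$;*
3. *$Z_\theta(x)\le r$ for every $x\in[k]^d$.*

### 3.1 Sets that a random set can miss

The first lemma says that, after some conditioning, every set that is missed with noticeable probability has unusually large weight under one of a few fixed unit vectors.

**Lemma 3.2.** *Let $N\ge2$ and $A\ge1$ be integers, let $\ell\ge2$ be even, and put $L=64A^2\ell$. Let $z$ be a random nonempty subset of $[N]$. There are an event $B$ of probability at least $\exp(-O(L^2\log^2N))$, defined by at most $2L\ln N$ linear inequalities in $z$, and a set $\mathcal W$ of at most $2N^\ell$ nonnegative unit vectors, such that the following holds for $p=\mathbb E[z\mid B]$. If $y\subseteq[N]$ and $\Pr(z\cap y=\emptyset\mid B)\ge2^{-\ell}$, then*
$$\max_{w\in\mathcal W}w(y)\ \ge\ A\,\frac{p(y)}{\|p\|}.$$

*Proof.* **Choosing $B$.** We maintain an event $B$, a nonnegative unit vector $u$ and a number $\alpha$ such that $\langle z,u\rangle\ge\alpha$ on $B$. Initially $B$ is the whole space, $u=\mathbf 1/\sqrt N$ and $\alpha=1/\sqrt N$.

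For a sequence $J$ of elements of $[N]$, with repetitions allowed, let $\pi(J)=\Pr(J\subseteq z\mid B)$. Call $J$ *frequent* if $\pi(J)\ge N^{-L}$, and in that case let $p^J=\mathbb E[z\mid B,\,J\subseteq z]$. As long as some frequent $J$ of length less than $L$ has $\|p^J\|\ge(1+2/L)\alpha$, we update to
$$u'=p^J/\|p^J\|,\qquad\alpha'=(1+1/L)\alpha,\qquad B'=B\cap\{\langle z,u'\rangle\ge\alpha'\}.$$
Given $B$ and $J\subseteq z$, the variable $\langle z,u'\rangle$ has mean at least $\alpha'+\alpha/L$ and never exceeds $\sqrt N$. It is therefore at least $\alpha'$ with probability at least $\alpha/(L\sqrt N)\ge1/(LN)$. Hence $\Pr(B'\mid B)\ge N^{-L-1}/L$. Since $\alpha\le\sqrt N$ throughout, there are at most $2L\ln N$ updates. This proves the bound on $\Pr(B)$.

**Bounding a moment.** From now on we condition on the final $B$. For independent copies $z,z'$,
$$\mathbb E\langle z,z'\rangle^L=\sum_{J\in[N]^L}\pi(J)^2 .$$
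Infrequent sequences contribute at most $N^L N^{-2L}\le\alpha^{2L}$. Every prefix of a frequent sequence is frequent, and $\sum_i\pi(Ji)^2=\pi(J)^2\|p^J\|^2$. By induction on the length, frequent sequences contribute at most $((1+2/L)\alpha)^{2L}\le e^4\alpha^{2L}$. Thus
$$\mathbb E\langle z,z'\rangle^L\le64\,\alpha^{2L}.\tag{1}$$

Write $z=au+v$ with $v\perp u$, so that $a\ge\alpha$. Expanding $\langle z,z'\rangle=aa'+\langle v,v'\rangle$ gives
$$\mathbb E\langle z,z'\rangle^L=\sum_{j=0}^L\binom Lj\,\big\|\mathbb E[a^{L-j}v^{\otimes j}]\big\|^2 .$$
All terms are nonnegative. By (1), the tensor $\Psi=\alpha^{-L}\,\mathbb E[a^{L-\ell}v^{\otimes\ell}]$ satisfies
$$\|\Psi\|\le8\binom L\ell^{-1/2}\le8\,(\ell/L)^{\ell/2}.\tag{2}$$

**Choosing $\mathcal W$.** For a sequence $J$ of length at most $\ell$, let $\Psi_J$ be the slice of $\Psi$ whose initial indices are $J$. If $J$ has length less than $\ell$ and $\Psi_J\ne0$, put in $\mathcal W$ the unit vector with coordinates $\|\Psi_{Ji}\|/\|\Psi_J\|$. Also include $u$. Finally, let $p^\perp=p-\langle p,u\rangle u$, and if it is nonzero include the vector with coordinates $|p_i^\perp|/\|p^\perp\|$.

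Let $y$ be as in the statement and let $b=\max_{w\in\mathcal W}w(y)$. When $z\cap y=\emptyset$ we have $\langle v,y\rangle=-a\,u(y)$. Since $\ell$ is even,
$$\langle\Psi,y^{\otimes\ell}\rangle=\alpha^{-L}\,\mathbb E\big[a^{L-\ell}\langle v,y\rangle^\ell\big]\ge2^{-\ell}u(y)^\ell .$$
On the other hand, $\sum_{i\in y}\|\Psi_{Ji}\|\le b\|\Psi_J\|$ for every $J$ of length less than $\ell$. Applying this $\ell$ times gives
$$\langle\Psi,y^{\otimes\ell}\rangle\le\sum_{J\in y^\ell}|\Psi_J|\le b^\ell\|\Psi\| .$$
Together with (2), these bounds yield $u(y)\le2\cdot8^{1/\ell}\,b\sqrt{\ell/L}\le6b\sqrt{\ell/L}$.

The empty sequence is frequent, so $\alpha\le\langle p,u\rangle\le\|p\|\le(1+2/L)\alpha$. It follows that $\|p^\perp\|^2\le4\|p\|^2/L$, and hence
$$\frac{p(y)}{\|p\|}\le u(y)+\frac{2b}{\sqrt L}\le8b\sqrt{\ell/L}=\frac bA.\qquad\blacksquare$$

### 3.2 One level of the decomposition

We use twice the following consequence of $\sum_{j\le d}1/j\le\lambda$:

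> $(*)$ If elements are removed in steps from a set of size at most $d$, then the fractions of the current set removed at the various steps sum to at most $\lambda$.

**Lemma 3.3.** *Let $\mu$ be a distribution on a set $D\subseteq[k]^d$, let $U\subseteq[d]$ be nonempty, and let $\eta\in(0,1/2]$. There are a set $E\subseteq D$ with $\mu(E)\le\eta$ and a list of **pieces**. A piece consists of a set $C\subseteq D$ with $\mu(C)>0$, a nonempty set $V\subseteq U$, thresholds $t\in[k]^V$, and a list of **containers**, which are nonempty subsets of $V$ of size at most $|V|/4$. All lists have length at most $\exp(\mathrm{polylog}(dk/\eta))$, and the following hold.*

*(a) For every $x\in D\setminus E$ and $i\in U$, some piece has $x\in C$, $i\in V$ and $x_i\le t_i$.*

*(b) For every $x\in D$, the pieces with $x\in C$ satisfy $\sum\sqrt{|V|}\le4\lambda^{3/2}\sqrt{|U|}$.*

*(c) For every piece and every $\theta$ with $\mu(x\le\theta\mid C)>\eta$, the set $Y=\{i\in V:\theta_i<t_i\}$ is covered by containers $W$ of that piece with $\sum\sqrt{|W|}\le\sqrt{|V|}/(8\lambda^{3/2})$.*

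*Proof.* Put $m=|U|$ and $A=16\lambda^5$. Let $\ell$ be the least even integer with $2^{-\ell}\le\eta/(4\sqrt\lambda\,d^{3/2})$. Every $x\in D$ has a set $S(x)$ of *active* coordinates, initially $U$. We create pieces until the set $E=\{x\in D:S(x)\ne\emptyset\}$ has measure at most $\eta$.

**Creating a piece.** Encode the active part of $x$ as
$$z(x)=\{(i,I):i\in S(x),\ I\text{ is a dyadic interval of }[k]\text{ containing }x_i\}.$$
This is a subset of a universe of size $N=m(2k-1)$. Apply Lemma 3.2 to $z(x)$, with $x$ drawn from $\mu$ conditioned on $S(x)\ne\emptyset$, to obtain $B$, $p$ and $\mathcal W$. We regard $B$ as the set of all $x\in D$ with $S(x)\neq\emptyset$ for which $z(x)$ satisfies the defining inequalities.

Let $a_i=\mu(i\in S(x)\mid B)$, and sort these numbers as $a_{(1)}\ge a_{(2)}\ge\cdots$. Choose $j$ to maximize $ja_{(j)}^2$. Let $V$ consist of the first $j$ coordinates in this order, and put $\rho=a_{(j)}$. Summing a harmonic series gives $\|a\|^2\le\lambda\rho^2|V|$. Dyadic intervals have at most $\lambda$ different lengths, and those of one length are disjoint, so $\|p\|^2\le\lambda\|a\|^2$. Therefore
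$$\|a\|\le\rho\sqrt{\lambda|V|},\qquad\|p\|\le\lambda\rho\sqrt{|V|}.\tag{3}$$

For $i\in V$, let $t_i$ be a median of $x_i$ given $B$ and $i\in S(x)$. Define
$$R(x)=\{i\in S(x)\cap V:x_i\le t_i\},\qquad c=\tfrac14\sqrt{|V|/(\lambda m)},$$
$$C=\{x\in B:|R(x)|\ge c|S(x)|\}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[|S|\mid B]\le\sqrt m\,\|a\|$. With (3), this gives
$$\mathbb E[|R|\mid B]\ge\rho|V|/2\ge2c\,\mathbb E[|S|\mid B].$$
So $|R|-c|S|$ has conditional mean at least $c$. It is at most $m$, and hence
$$\mu(C\mid B)\ge c/m\ge\frac1{4\sqrt\lambda\,d^{3/2}}.\tag{4}$$

For each $w\in\mathcal W$, define $\bar w_i=(\sum_Iw_{(i,I)}^2)^{1/2}$ for $i\in V$, so that $\|\bar w\|\le1$. Sort $V$ by decreasing $\bar w_i$, and let $W_j$ consist of the first $j$ coordinates. The containers are the sets $W_j$ with $1\le j\le|V|/4$, over all $w\in\mathcal W$.

To finish the step, remove $R(x)$ from $S(x)$ for every $x\in C$.

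**The number of pieces, and properties (a) and (b).** The set $R(x)$ is nonempty on $C$, so each step lowers $\mathbb E_\mu|S|$ by at least $\mu(C)$. By Lemma 3.2 and (4), $\mu(C)\ge\exp(-\mathrm{polylog}(dk/\eta))$. This bounds the number of pieces.

If $x\notin E$ at the end, then each $i\in U$ was removed from $S(x)$ at some step, which proves (a). On $C$ we have $\sqrt{|V|}\le4\sqrt{\lambda m}\,|R(x)|/|S(x)|$, so (b) follows from $(*)$.

**Property (c).** Let $Y'$ be a nonempty subset of $Y$. For $i\in Y'$, partition $\{t_i,\dots,k\}$ into at most $\lambda$ dyadic intervals $I$, and let $y$ be the set of all resulting pairs $(i,I)$. If $x\le\theta$, then $x_i<t_i$ for all $i\in Y'$, so $z(x)\cap y=\emptyset$. By (4), this has probability at least $2^{-\ell}$ given $B$.

Since the $t_i$ are medians, $p(y)\ge\rho|Y'|/2$. Lemma 3.2 and (3) therefore provide $w\in\mathcal W$ with
$$\sqrt\lambda\,\bar w(Y')\ge w(y)\ge\frac{A|Y'|}{2\lambda\sqrt{|V|}}.\tag{5}$$
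Let $b=\max_{1\le j\le|V|}|Y'\cap W_j|/\sqrt j$. Write $\bar w_{(j)}$ for the sorted entries of $\bar w$, with $\bar w_{(|V|+1)}=0$. Summation by parts and the Cauchy–Schwarz inequality give
$$\bar w(Y')=\sum_j(\bar w_{(j)}-\bar w_{(j+1)})\,|Y'\cap W_j|\le b\sum_j\bar w_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le b\sqrt\lambda .$$
Comparing with (5), the set $W=W_j$ attaining $b$ satisfies
$$\sqrt{|W|}\le\frac{\sqrt{|V|}}{8\lambda^3}\cdot\frac{|Y'\cap W|}{|Y'|}.$$
In particular $W$ is a container and meets $Y'$. Start with $Y'=Y$ and repeatedly remove such a container until nothing remains. By $(*)$, the containers used have $\sum\sqrt{|W|}\le\sqrt{|V|}/(8\lambda^2)$. $\blacksquare$

### 3.3 Completing the construction

*Proof of Theorem 3.1.* Put $\eta=\delta/r$. We build a tree whose nodes are pairs $(D,U)$, with root $([k]^d,[d])$. At a node $(D,U)$, apply Lemma 3.3 to $\mu=\nu(\cdot\mid D)$. The node has a child $(C,W)$ for every piece and every container $W$ of that piece. Let $\mathcal C$ consist of all the sets $E$ and $C$ produced at all nodes. The size of $U$ falls by a factor of at least four at each level, so the depth is at most $\log_4d$ and $\mathcal C$ has the claimed size.

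Given $\theta$, we form $\mathcal C_\theta$ by visiting part of the tree, beginning at the root. At a visited node, put $E$ in $\mathcal C_\theta$ and treat each piece as follows.

- If $\nu(x\le\theta\mid C)\le\eta$, put $C$ in $\mathcal C_\theta$.
- Otherwise, visit the children $(C,W)$ for the containers supplied by (c).

For property 1, suppose $x_i>\theta_i$. Consider a deepest visited node with $x\in D$ and $i\in U$; one exists because the root qualifies. If $x\in E$, then $x$ is covered. Otherwise (a) gives a piece with $x\in C$, $i\in V$ and $\theta_i<x_i\le t_i$, so that $i\in Y$. If $C$ were not put in $\mathcal C_\theta$, we would visit a child $(C,W)$ with $i\in W$, contrary to the choice of node.

For property 3, fix $x$, and call a node *relevant* if it is visited and $x\in D$. By (b) and (c), the relevant children of a relevant node satisfy $\sum\sqrt{|W|}\le\frac12\sqrt{|U|}$. Thus $\sum\sqrt{|U|}\le2\sqrt d$ over all relevant nodes. There are consequently at most $2\sqrt d$ relevant nodes, and by (b) at most $8\lambda^{3/2}\sqrt d$ of their pieces contain $x$. Hence
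$$Z_\theta(x)\le\sum_{\text{visited nodes}}\Big(\mathbf 1(x\in D)+\sum_{\text{pieces}}\mathbf 1(x\in C)\Big)\le r.\tag{6}$$

For property 2, each selected $E$ has measure at most $\eta\,\nu(D)$, and each selected $C$ meets $\{x\le\theta\}$ in measure at most $\eta\,\nu(C)$. Taking expectations in (6) shows that these measures sum to at most $\eta r=\delta$. $\blacksquare$

**Corollary 3.4.** *Let $\kappa=\lceil\sqrt r\,\ln(2/\delta)\rceil$, and let $\Phi$ list the indicators of the intersections of at most $\kappa$ members of $\mathcal C$, including the constant $1$. Then $2^\kappa|\Phi|\le\exp(d^{1/4}\mathrm{polylog}(dk/\delta))$. For each $\theta$ there is a linear combination $g_\theta$ of $\Phi$, of weight at most $2^\kappa|\Phi|$, such that $|f_\theta-g_\theta|\le2$ everywhere and $|f_\theta-g_\theta|\le\delta$ outside the set $\{x\le\theta,\ Z_\theta(x)\ge1\}$.*

*Proof.* The size bound follows from $|\Phi|\le(1+|\mathcal C|)^\kappa$. With $\mathrm T_\kappa$ the Chebyshev polynomial, let
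$$P(t)=\mathrm T_\kappa\Big(\frac{r+1-2t}{r-1}\Big)\Big/\,\mathrm T_\kappa\Big(\frac{r+1}{r-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt r+1}{\sqrt r-1}\big)^\kappa\ge1/\delta$. So $P(0)=1$ and $|P|\le\delta$ on $[1,r]$. By properties 1 and 3, $g_\theta=P(Z_\theta)$ has the stated accuracy.

Newton's difference formula gives $g_\theta=\sum_{j\le\min(\kappa,r)}c_j\binom{Z_\theta}j$ with $|c_j|\le2^j$. Finally, $\binom{Z_\theta}j$ is the sum of the indicators of the $j$-fold intersections of members of $\mathcal C_\theta$. $\blacksquare$

## 4 Using Orthants to Bracket Orthants

A *bracket system of size $M$* consists of a set $Q\subseteq[n]^d$ with $|Q|\le M$ and, for each $\theta\in[n]^d$, two linear combinations $f^-_\theta,f^+_\theta$ of $\{f_q:q\in Q\}$. Each has weight at most $M$, and
$$f^-_\theta(x)\le f_\theta(x)\le f^+_\theta(x)\qquad\text{for every }x\in[n]^d .$$

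**Proposition 4.1.** *There is $M=\exp(d^{1/4}\mathrm{polylog}(d/\varepsilon))$, independent of $n$, such that every distribution $\nu$ on $[n]^d$ has a bracket system of size $M$ with $\mathbb E_\nu[f^+_\theta-f^-_\theta]\le\varepsilon$ for all $\theta$.*

*Proof.* **Passing to a grid.** On axis $i$, take $0$ and $n$ as grid points. For each integer $1\le j\le2d/\varepsilon$, also take $v$ and $v-1$, where $v$ is least with $\nu(x_i\le v)\ge j\varepsilon/(2d)$. Round $\theta$ down and up to grid corners $\underline\theta\le\theta\le\overline\theta$. Each event $\{\underline\theta_i<x_i\le\overline\theta_i\}$ has probability at most $\varepsilon/(2d)$, so
$$\mathbb E_\nu[f_{\overline\theta}-f_{\underline\theta}]\le\varepsilon/2.\tag{7}$$
A corner with a zero coordinate gives the zero function, which is its own bracket. We consider only positive grid corners from now on.

Rounding each $x_i$ up to the grid preserves comparisons with grid corners. It identifies the grid orthants with orthants of $[k]^d$, for a power of two $k=O(d/\varepsilon)$. Put $\gamma=\varepsilon/(4d^3)$ and apply Corollary 3.4 with $\delta=\gamma/20$. In $L_2(\nu)$, every grid orthant is within squared distance $\delta^2+4\delta\le\gamma/4$ of a fixed subspace of dimension at most $|\Phi|$.

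**Selecting orthants.** We build a list of grid orthants. Let $\Sigma$ be the sum of the operators $f\otimes f$ on $L_2(\nu)$ over the current list. While some grid orthant satisfies $\langle f,(\mathrm{Id}+\Sigma)^{-1}f\rangle>\gamma$, append it. Each addition multiplies $\det(\mathrm{Id}+\Sigma)$ by at least $1+\gamma$.

After $K$ additions, every eigenvalue of $\Sigma$ is at most $K$. By the subspace approximation, the eigenvalues other than the largest $|\Phi|$ sum to at most $K\gamma/4$. Hence
$$K\gamma/2\le\ln\det(\mathrm{Id}+\Sigma)\le|\Phi|\ln(1+K)+K\gamma/4 .$$
Since $\ln(1+K)\le\sqrt K$, the process stops with $K\le(4|\Phi|/\gamma)^2$ orthants $f_{q_1},\dots,f_{q_K}$. We now use the identity
$$\langle f,(\mathrm{Id}+\Sigma)^{-1}f\rangle=\min_{c\in\mathbb R^K}\Big\{\mathbb E_\nu\Big(f-\sum_jc_jf_{q_j}\Big)^2+\|c\|^2\Big\}.$$
It shows that each grid corner $\theta$ has a combination $h_\theta$ of the selected orthants, of weight at most $\sqrt K$, with $\mathbb E_\nu(f_\theta-h_\theta)^2\le\gamma$.

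**Obtaining pointwise bounds.** For a grid corner $\theta$, let $b_i=\mathbf 1(x_i>\theta_i)$, and let $\theta^{(i)}$ be $\theta$ with coordinates $i,\dots,d$ raised to $n$. Splitting according to the first violated coordinate gives $f_\theta=1-\sum_ib_if_{\theta^{(i)}}$. Define
$$e_\theta=1-\sum_ib_ih_{\theta^{(i)}},\qquad f^+_\theta=e_\theta^2,\qquad f^-_\theta=1-\sum_ib_if^+_{\theta^{(i)}}.$$
Wherever $f_\theta=1$, all $b_i$ vanish and $e_\theta=1$. Therefore $f^+_\theta-f_\theta=(e_\theta-f_\theta)^2$ everywhere. This function is nonnegative and has expectation at most $d^2\gamma$. It follows that
$$f_\theta-f^-_\theta=\sum_ib_i\big(f^+_{\theta^{(i)}}-f_{\theta^{(i)}}\big)$$
is nonnegative and has expectation at most $d^3\gamma$. For an arbitrary $\theta$, use $f^-_{\underline\theta}$ and $f^+_{\overline\theta}$. By (7), the expected gap is at most $\varepsilon/2+2d^3\gamma=\varepsilon$.

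A product of orthants is an orthant, and $b_i$ is the constant $1$ minus a grid orthant that restricts only coordinate $i$. Every orthant in the brackets is thus a product of at most five members of a fixed list of length at most $K+dk$. All weights are $O(d^3K)$. This gives the bound on $M$. $\blacksquare$

## 5 Randomized Algorithm Using Approachability and Importance Weighting

Consider the vector payoff game in which the algorithm chooses a bracket system, the adversary chooses $x$, and the loss in coordinate $\theta$ is $f^+_\theta(x)-f^-_\theta(x)$. The next lemma verifies the halfspace condition of Blackwell (1956) for this game. Let $M$ be given by Proposition 4.1 with accuracy $\varepsilon/4$.

**Lemma 5.1.** *For every distribution $\omega$ on $[n]^d$, there is a finitely supported distribution on bracket systems of size $M$ such that, for every $x$,*
$$\mathbb E\sum_\theta\omega(\theta)\big(f^+_\theta(x)-f^-_\theta(x)\big)\le\varepsilon/2 .$$

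*Proof.* Each bracket system defines a vector of weighted gaps, indexed by $x\in[n]^d$. Suppose the convex hull of these vectors contains no vector with all coordinates below $\varepsilon/2$. A separating hyperplane then gives a distribution $\nu$ under which every bracket system has expected weighted gap at least $\varepsilon/2$. This contradicts Proposition 4.1. $\blacksquare$

**Algorithm 1: Multiplicative weights for the OQM.**

Set $\beta=\varepsilon/(16M^4)$, and let $\omega_1$ be uniform on $[n]^d$. In round $t$:

1. Draw a bracket system from the distribution that Lemma 5.1 assigns to $\omega_t$.
2. Query a uniformly random $q_t\in Q$ and receive $y_t$.
3. For each $\theta$ and each sign, let $\hat f^\pm_t(\theta)$ be $|Q|\,y_t$ times the coefficient of $f_{q_t}$ in $f^\pm_\theta$.
4. Set $\omega_{t+1}(\theta)\propto\omega_t(\theta)\exp\big(\beta(\hat f^+_t(\theta)-\hat f^-_t(\theta))\big)$.

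After $T$ rounds, output $G_T(\theta)=\frac1{2T}\sum_{t\le T}\big(\hat f^-_t(\theta)+\hat f^+_t(\theta)\big)$.

**Theorem 5.2.** *Algorithm 1 solves the OQM with accuracy $\varepsilon$ and sample complexity $\exp(d^{1/4}\mathrm{polylog}(d/\varepsilon))\cdot\log n$.*

The proof appears in Appendix A.

## 6 Learning Conjunctions and DNF Formulas

In this section the algorithm receives independent labeled examples from an unknown distribution on $\{0,1\}^d\times\{0,1\}$. Nothing is assumed about the marginal on $\{0,1\}^d$.

**Theorem 6.1.** *There are algorithms with the following guarantees, each holding with probability at least $3/4$.*

1. *For arbitrary labels, one finds in time $\exp(d^{1/4}\mathrm{polylog}(d/\varepsilon))$ a hypothesis whose error exceeds that of the best conjunction by at most $\varepsilon$.*
2. *If the labels are given by an $s$-term DNF formula, one finds in time $\exp(d^{1/4}\mathrm{polylog}(ds/\varepsilon))$ a hypothesis with error at most $\varepsilon$.*

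Both algorithms construct $\mathcal C$ from a quasi-polynomial unlabeled sample and then solve a linear program over the features $\Phi$. The subcollections $\mathcal C_\theta$ are needed only in the analysis. The proof appears in Appendix B.

## 7 Lower Bound

The scalar lower bound of Okoroafor et al. (2023) shows that $\Omega(\log n)$ samples are necessary in every dimension. The standard parity construction (Blum et al., 1994) gives a bound in terms of $d$, which we record for comparison.

**Proposition 7.1.** *Let $j\ge1$, $d\ge10^5j$ and $\varepsilon\le2^{-j-3}$. Every algorithm for the OQM with accuracy $\varepsilon$ has sample complexity at least $\binom dj/100$.*

Taking $\varepsilon=1/d$ rules out a bound polynomial in $d$ and $1/\varepsilon$. Taking $j=\lfloor\sqrt d\rfloor$ shows that Theorem 5.2 cannot be strengthened to $\exp(\tilde O(d^{1/4}))\cdot\mathrm{poly}(1/\varepsilon)\cdot\log n$. The proof appears in Appendix C.

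## 8 Discussion and Open Problems

The main open question is the true dependence on the dimension. For $\varepsilon=1/d$ and $n=2$, the sample complexity lies between $d^{\Omega(\log d)}$ and $\exp(\tilde O(d^{1/4}))$. Our approximation uses only the largest value of $Z_\theta$, although $Z_\theta$ is usually much smaller in simple examples. Using its distribution may lead to a better exponent.

We have not optimized the logarithmic factors, which are large. Algorithm 1 also keeps $n^d$ weights, so Theorem 5.2, unlike Theorem 6.1, is only a sample complexity bound. It would be useful to have a non-stochastic CDF estimator whose running time is comparable to its sample complexity.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Abboud, A., Fischer, N., Kelley, Z., Lovett, S., and Meka, R. (2024). New graph decompositions and combinatorial Boolean matrix multiplication algorithms. In *STOC*.

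Babai, L., Frankl, P., and Simon, J. (1986). Complexity classes in communication complexity theory. In *FOCS*.

Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the AMS*, 28.

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 38.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Bottesch, R., Gavinsky, D., and Klauck, H. (2015). Correlation in hard distributions in communication complexity. In *RANDOM*.

Castiglioni, M., Lunghi, A., and Marchesi, A. (2026). The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

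Chen, X., Patel, S., and Servedio, R. (2026). A mysterious connection between tolerant junta testing and agnostically learning conjunctions.

Diakonikolas, I., Kane, D., and Ren, L. (2025). Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*.

Gupta, A., Hardt, M., Roth, A., and Ullman, J. (2011). Privately releasing conjunctions and the statistical query barrier. In *STOC*.

Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37.

Karp, R. and Kleinberg, R. (2007). Noisy binary search and its applications. In *SODA*.

Kelley, Z., Lovett, S., and Meka, R. (2024). Explicit separations between randomized and deterministic number-on-forehead communication. In *STOC*.

Kelley, Z. and Meka, R. (2023). Strong bounds for 3-progressions. In *FOCS*.

Klivans, A. and Servedio, R. (2001). Learning DNF in time $2^{\tilde O(n^{1/3})}$. In *STOC*.

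Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10.

Meister, M. and Nietert, S. (2021). Learning with comparison feedback: Online estimation of sample statistics. In *ALT*.

Okoroafor, P., Gupta, V., Kleinberg, R., and Goh, E. (2023). Non-stochastic CDF estimation using threshold queries. In *SODA*.

Razborov, A. (2009). A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory*, 1.

Razborov, A. and Sherstov, A. (2010). The sign-rank of AC$^0$. *SIAM Journal on Computing*, 39.

Saxton, D. and Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae*, 201.

## A Proof of Theorem 5.2

Let $\mathbb E_t$ denote expectation conditional on the earlier rounds and on $x_t$. Put $\hat g_t=\hat f^+_t-\hat f^-_t$. Given the bracket system, $\hat f^\pm_t(\theta)$ is an unbiased estimate of $f^\pm_\theta(x_t)$ and has absolute value at most $M^2$. Hence
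$$\mathbb E_t\hat f^-_t(\theta)\le f_\theta(x_t)\le\mathbb E_t\hat f^+_t(\theta),\qquad\mathbb E_t\langle\omega_t,\hat g_t\rangle\le\varepsilon/2 .$$

Let $T\ge c_1M^4\varepsilon^{-2}d\ln n$, for a sufficiently large constant $c_1$. Apply Azuma's inequality and a union bound over $2n^d+1$ events. With probability at least $3/4$, for all $\theta$,
$$\frac1T\sum_t\hat f^-_t(\theta)-\frac\varepsilon4\le F_T(\theta)\le\frac1T\sum_t\hat f^+_t(\theta)+\frac\varepsilon4,\qquad\frac1T\sum_t\langle\omega_t,\hat g_t\rangle\le\frac{3\varepsilon}4 .$$

Since $|\hat g_t|\le2M^2$, Hoeffding's lemma bounds the logarithm of the normalizing factor in step 4 by $\beta\langle\omega_t,\hat g_t\rangle+2\beta^2M^4$. Using $\omega_{T+1}(\theta)\le1$ and $\omega_1(\theta)=n^{-d}$, we obtain
$$\frac1T\sum_t\hat g_t(\theta)\le\frac{3\varepsilon}4+2\beta M^4+\frac{d\ln n}{\beta T}\le\varepsilon .$$
Therefore
$$G_T(\theta)\le\frac1T\sum_t\hat f^-_t(\theta)+\frac\varepsilon2\le F_T(\theta)+\varepsilon .$$
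The same argument with $\hat f^+_t$ gives $G_T(\theta)\ge F_T(\theta)-\varepsilon$. $\blacksquare$

## B Proof of Theorem 6.1

Encode an example by the values of its $2d$ literals, writing $1$ for true and $2$ for false. Conjunctions then become orthants of $[2]^{2d}$. Let $\nu$ be the distribution of encoded examples. Take $s=1$ in part 1, and put $\delta=\varepsilon/(20s)$.

**Computing the features.** Draw $m_0$ examples, with $m_0$ specified below, and carry out the construction of Theorem 3.1 for their empirical distribution. Each application of Lemma 3.2 requires enumerating sequences of length less than $L$ and computing the $N^\ell$ entries of $\Psi$. Here $N\le6d$, and $L,\ell=\mathrm{polylog}(d/\delta)$. Every comparison in the construction, including those that sort the entries of $\bar w$, becomes a comparison of rational numbers after squaring.

The construction therefore takes time $\mathrm{poly}(m_0)\exp(\mathrm{polylog}(d/\delta))$. We test membership of a new point in the sets of $\mathcal C$ within the same time, by replaying the updates of its active sets.

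**Generalization.** The collection $\mathcal C$ is determined by the shape of the tree, the sets $V$, the thresholds, the containers, and quasi-polynomially many linear inequalities. Each inequality matters only as a Boolean function on $\{0,1\}^N$, and there are $2^{O(N^2)}$ such threshold functions. So there is a number $M_0=\exp(\mathrm{polylog}(d/\delta))$, independent of $m_0$, such that $M_0$ bits describe $\mathcal C$, any subcollection of it, and a corner $\theta$.

Take $m_0=O(M_0/\delta^2)$. Apply Hoeffding's inequality and a union bound over these descriptions. With probability at least $11/12$, property 2 of Theorem 3.1 holds under $\nu$ for all $\theta$, with $2\delta$ in place of $\delta$. Properties 1 and 3 hold at every point regardless of the sample. Corollary 3.4 now gives $\mathbb E_\nu|f_\theta-g_\theta|\le5\delta$ for every $\theta$.

**Regression.** Define the loss of a real prediction $g$ to be $\max(1-g,0)$ on label $1$ and $\max(g,0)$ on label $0$. This loss is convex and $1$-Lipschitz. In part 1, the best conjunction has expected loss equal to its error, which we call $\mathrm{opt}$. In part 2, the sum of the terms of the formula has loss zero, and we put $\mathrm{opt}=0$.

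Replace each conjunction $f_\theta$ by $g_\theta$. This gives a combination of $\Phi$ with weight at most $\Lambda=s2^\kappa|\Phi|$ and expected loss at most $\mathrm{opt}+\varepsilon/4$.

Draw $\mathrm{poly}(\Lambda/\varepsilon)$ fresh examples, and minimize the empirical loss over combinations of weight at most $\Lambda$ by linear programming. A net argument and Hoeffding's inequality show that, with probability at least $11/12$, all empirical losses are within $\varepsilon/8$ of their expectations. The minimizer $g$ then has expected loss at most $\mathrm{opt}+\varepsilon/2$.

For $\tau$ uniform in $(0,1)$, the expected error of $\mathbf 1(g\ge\tau)$ is at most the expected loss of $g$. So some threshold has error at most $\mathrm{opt}+\varepsilon/2$. Choose the best threshold on $O(1/\varepsilon^2)$ further examples. With probability at least $11/12$, its error is at most $\mathrm{opt}+\varepsilon$. The total running time is $\exp(d^{1/4}\mathrm{polylog}(ds/\varepsilon))$. $\blacksquare$

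## C Proof of Proposition 7.1

Suppose the algorithm has accuracy $\varepsilon$ at time $T=\lfloor\binom dj/100\rfloor$. Our assumption on $d$ gives $T\ge240\cdot2^j$. For $S\subseteq[d]$ of size $j$ and $\sigma\in\{\pm1\}$, let $\nu_{S,\sigma}$ have density $1+\sigma\chi_S/2$ with respect to the uniform distribution on $[2]^d$, where $\chi_S(x)=\prod_{i\in S}(3-2x_i)$.

Draw the samples independently from $\nu_{S,\sigma}$. The orthant $\{x_i\le1\text{ for all }i\in S\}$ has probability $2^{-j}(1+\sigma/2)$. By Chebyshev's inequality, its empirical frequency is within $2^{-j-2}$ of this value with probability at least $0.9$. The algorithm's estimate for this orthant therefore identifies $\sigma$ with probability at least $0.65$. So, for every $S$, the transcripts under the two signs have total variation distance at least $0.3$.

Consider a query $f$ with mean $\xi\in(0,1)$ under the uniform distribution; constant queries give no information. Under $\nu_{S,\sigma}$ its mean is $\xi'=\xi+\sigma\hat f(S)/2$, where $\hat f(S)=\mathbb E[f\chi_S]$ is taken under the uniform distribution. The density is at least $1/2$, so $\xi'(1-\xi')\ge\xi(1-\xi)/4$. Therefore
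$$D_{KL}\big(\mathrm{Ber}(\xi)\,\|\,\mathrm{Ber}(\xi')\big)\le\frac{(\xi-\xi')^2}{\xi'(1-\xi')}\le\frac{\hat f(S)^2}{\xi(1-\xi)} .$$
By Parseval's identity, the right side sums to at most $1$ over all $S$ of size $j$. The chain rule then gives a set $S$ for which the divergence from the transcript under uniform samples to each of the two other transcripts is at most $T/\binom dj\le1/100$. By Pinsker's inequality, those two transcripts have total variation distance at most $2\sqrt{1/200}<0.3$, a contradiction. $\blacksquare$
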